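\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LP}{\mathbf{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\Sym}{\mathrm{Sym}_0}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}

\title{Universality and learnability of the solution operator\\ of the 3D Navier--Stokes equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the operator that sends initial data to Leray--Hopf solutions of the unforced Navier--Stokes equations on the three-dimensional torus. We show that this operator is itself a universal approximator. Given $0\le s<1/2$ and $R,T>0$, there are one Fourier coefficient of the solution at time $T$ and an interval $I$ with the following property. Every continuous function from a compact subset of a Banach space into $I$ is, up to an arbitrarily small error, that coefficient evaluated along an \emph{affine} family of initial data. The data are trigonometric polynomials, of unrestricted degree, with $H^s$ norm less than $R$, and their solutions are globally smooth. Consequently the size of a ReLU network that learns the operator to a fixed small accuracy admits no uniform bound, even on line segments of such data. For suitable input measures it grows faster than any prescribed function of the accuracy. These results use the computer-assisted unstable profile of Cadiot, Ionescu, Jia and Palasek. In the other direction, we show that there is a single sequence of depth-2 networks, reading finitely many Fourier coefficients and the kinetic energy, that converges in $L^2(0,T;H^1)$ to a Leray--Hopf solution for every finite-energy datum.
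\end{abstract}

\section{Introduction}

We consider the incompressible Navier--Stokes equations on $\T^3=\R^3/2\pi\mathbb{Z}^3$,
\begin{equation}\label{NS}
\partial_t u+u\cdot\nabla u+\nabla p-\Delta u=0,\qquad \dv u=0,\qquad u|_{t=0}=u_0 .
\end{equation}
Here $u$ is the velocity and $p$ is the pressure. There is no external force, and the viscosity has been scaled to one.

Every finite-energy datum has a global Leray--Hopf solution. In 2D this solution is unique, and it is a Lipschitz function of the datum on every ball of $L^2$. In 3D, Jia and \v{S}ver\'ak \cite{JS} proposed unstable self-similar solutions as a source of non-uniqueness. Such solutions have now been constructed with computer assistance by Hou, Wang and Yang \cite{HWY} and by Cadiot, Ionescu, Jia and Palasek \cite{CIJP}. An analytic proof of non-uniqueness is given in \cite{HQSZ}. These works show that the solution operator can magnify small differences without bound. They do not say which nonlinear functions of the data it can produce.

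That question matters for operator learning. Networks can approximate continuous operators on compact sets \cite{CC,Lu}, and measurable operators in mean square \cite{LMK}. For sufficiently smooth Navier--Stokes flows there are algebraic bounds on their size \cite{KLM}; see also \cite{Sch}. On the other hand, Lanthaler and Stuart \cite{LS} and Kovachki, Lanthaler and Mhaskar \cite{KLMh} proved exponential lower bounds for general classes of Lipschitz or differentiable operators. Those bounds concern the worst member of a large class, and one may hope that the operators of fluid mechanics are much simpler.

A common way to use this hope is model reduction \cite{BHKS}, in which the data are described by a few linear coordinates. Wang and Yu \cite{WY} applied it to Leray--Hopf solutions. They treated the whole energy ball in 2D. In 3D they restricted the data to the span of $D$ Stokes eigenfunctions, in order to recover Lipschitz dependence and to reduce the curse of dimensionality. Their 3D argument takes the Galerkin sequence of such a datum to be constant after step $D$. This fails in general, because the nonlinearity creates new modes.

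The present paper starts from \cite{WY} and addresses the two questions behind it. Does a low-dimensional family of data make the 3D operator simple? Can networks identify a 3D weak solution from an arbitrary datum?

Our main result, Theorem \ref{thm:univ}, gives a negative answer to the first question when dimension means the number of linear parameters. Affine families of small smooth data reproduce arbitrary continuous functions of their parameters, with values in a fixed interval. The number of Fourier modes involved depends on the function. It follows that learning the operator can be arbitrarily expensive, even where all solutions are smooth and unique (Theorem \ref{thm:size}). The answer to the second question is positive if the kinetic energy is among the inputs (Theorem \ref{thm:conv}). Universality of a different kind is known for the Euler equations on specially chosen manifolds \cite{Tao,CMP}. Here the domain, the viscosity, the energy bound, the time and the observable are all fixed before the target function is given.

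The proof of Theorem \ref{thm:univ} builds a depth-2 network out of the fluid. Each neuron is a tiny vortex whose initial velocity is an affine function of the parameters. The vortex decays quickly and leaves behind its time-integrated Reynolds stress, which plays the role of the activation function. We show that this stress has nonzero Taylor coefficients of every order $k\ge2$, and that the stresses of separated vortices add. Their sum is extremely small, and an unstable self-similar flow amplifies it to a fixed size.

Several ingredients come from earlier work. The role of the integrated stress in the far field is classical \cite{Miy,FM}. Quadratic transfer from small to large scales is used in \cite{BP,CP}, and \cite{HQSZ} uses an integrated stress as a point source for a larger unstable flow. Our localization of the self-similar flow follows the strategy of \cite{JS,ABC,HWY}. The density argument adapts \cite{LLPS}. Theorem \ref{thm:conv} is an application of the selection theorem of Jayne--Rogers and Srivatsa \cite{JR,Sri}.

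The paper is organized as follows. Section \ref{sec:not} fixes the setting and states the results. Section \ref{sec:univ} constructs the amplifier and the neurons and proves Theorem \ref{thm:univ}. Section \ref{sec:learn} proves Theorems \ref{thm:size} and \ref{thm:conv}.

\section{Notation, learning setting and main results}\label{sec:not}

\subsection{Weak solutions}

Let $H$ be the space of real, divergence-free, mean-zero fields in $L^2(\T^3)$. We equip $V_s=H\cap H^s$ with the homogeneous norm $\|\cdot\|_{\dot H^s}$, and we put
\[
V=V_1,\qquad Y=L^2(0,T;V).
\]
Let $w_1,w_2,\dots$ be the real trigonometric orthonormal basis of $H$, ordered by Stokes eigenvalue. Finite linear combinations of the $w_k$ are called \emph{trigonometric data}. We write $\|\cdot\|_q$ for the $L^q$ norm in space.

\begin{definition}
A \emph{Leray--Hopf solution} on $[0,T]$ with datum $u_0\in H$ is a weakly continuous map $u:[0,T]\to H$ that belongs to $Y$, solves \eqref{NS} in distributions, and satisfies
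\[
\|u(t)\|_2^2+2\int_0^t\|\nabla u\|_2^2\,d\tau\le\|u_0\|_2^2\qquad(0\le t\le T).
\]
We denote the set of these solutions by $\mathcal S(u_0)$. A \emph{solution operator} is any map $\Psi:H\to Y$ with $\Psi(u_0)\in\mathcal S(u_0)$ for all $u_0$.
\end{definition}

We call $u_0$ \emph{regular} if it has a smooth solution on $[0,\infty)$. By weak--strong uniqueness \cite{RRS}, all solution operators agree on regular data.

\subsection{Learning framework}

A ReLU network is a composition of affine maps between Euclidean spaces, separated by coordinatewise applications of $x\mapsto\max(x,0)$. Its \emph{depth} is the number of affine maps. Its number of \emph{neurons} is the total number of coordinates to which the activation is applied. The weights are arbitrary real numbers.

\begin{definition}\label{def:net}
A \emph{learning operator with $N$ neurons} is a map of the form
\[
\Psi_{NN}(u_0)=\mathcal R\circ\Gamma\big(\|u_0\|_2^2,\ell_1(u_0),\dots,\ell_m(u_0)\big).
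\]
Here $\Gamma$ is a ReLU network with $N$ neurons and $\mathcal R$ is a linear map into $Y$. The sensors $\ell_1,\dots,\ell_m$ are linear functionals, defined at least on trigonometric data.
\end{definition}

The depth, the number of sensors and the output dimension are unrestricted, and point sensors are allowed. For the positive result we use the encoder $\mathcal E^m(u_0)=(\langle u_0,w_k\rangle)_{k\le m}$ of \cite{WY}. The decoder is $\mathcal R^m(b)=\sum_{k\le m}b_ky_k$, where $(y_k)$ is a fixed orthonormal basis of $Y$.

\subsection{Main results}

Our main theorem says that a fixed arc of solutions can be traversed in any prescribed way by an affine family of regular data.

\begin{theorem}\label{thm:univ}
Let $0\le s<1/2$ and $R>0$. There are $g\in V_s$ with $\|g\|_{V_s}<R$ and global Leray--Hopf solutions $u^c$, $c\in[-1,1]$, all with datum $g$ and smooth for $t>0$, with the following properties.
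\begin{enumerate}
\item For every $t>0$, the map $c\mapsto u^c(t)\in H$ is real-analytic and injective.
\item Let $K$ be a compact subset of a real Banach space $E$, let $f:K\to[-1,1]$ be continuous, and let $T,\varepsilon>0$. There are $D\in\mathbb N$ and a continuous affine map $u_0:E\to\operatorname{span}\{w_1,\dots,w_D\}$ such that, for every $a\in K$, the datum $u_0(a)$ is regular, $\|u_0(a)-g\|_{V_s}<\varepsilon$, and its solution $u_a$ satisfies
\[
\sup_{0\le t\le T}\|u_a(t)-u^{f(a)}(t)\|_2+\|u_a-u^{f(a)}\|_Y<\varepsilon .
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Let $0\le s<1/2$ and $R,T>0$. There are an index $k$ and an interval $I$ of positive length with the following property. For every $K\subset E$ as above, every continuous $f:K\to I$ and every $\varepsilon>0$, there is an affine family $u_0(a)$, $a\in K$, of regular trigonometric data with $\|u_0(a)\|_{V_s}<R$ and
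\[
\sup_{a\in K}\big|\langle u_a(T),w_k\rangle-f(a)\big|<\varepsilon .
\]
\end{corollary}

\begin{remark}
The corollary fails in 2D, and it fails in 3D for $s\ge1/2$ and small $R$. In both cases the solution is a Lipschitz function of the datum on the ball, by the energy estimate and by the Fujita--Kato theory respectively. A segment in the ball has length at most $2R$, so the functions obtained for $K=[0,1]$ have a common Lipschitz constant. In those cases piecewise linear interpolation learns the operator on any segment, to accuracy $\varepsilon$, with $O(1/\varepsilon)$ neurons.
\end{remark}

In 3D, below $H^{1/2}$, there is no such bound.

\begin{theorem}\label{thm:size}
Let $0\le s<1/2$ and $R,T>0$. There is $\varepsilon_0=\varepsilon_0(s,R,T)>0$ such that the following holds.
\begin{enumerate}
\item For every $N$ there is a line segment of regular trigonometric data, with $V_s$ norms less than $R$, whose uniform probability measure $\mathbb P$ satisfies
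\[
\mathbb E_{u_0\sim\mathbb P}\|\Psi_{NN}(u_0)-\Psi(u_0)\|^2_{L^2(0,T;H)}\ge\varepsilon_0^2
\]
for every learning operator with at most $N$ neurons.
\item For every non-increasing $\mathcal N:(0,\infty)\to\mathbb N$ there is a probability measure $\mathbb P$, supported on a compact set of regular trigonometric data with $V_s$ norms less than $R$, with the following property. For every $0<\varepsilon<\varepsilon_0$, each learning operator satisfying
\[
\mathbb E_{u_0\sim\mathbb P}\|\Psi_{NN}(u_0)-\Psi(u_0)\|^2_{L^2(0,T;H)}\le\varepsilon^2
\]
has more than $\mathcal N(\varepsilon)$ neurons.
\end{enumerate}
\end{theorem}

These bounds also hold in the stronger norm of $Y$. Nevertheless, a weak solution can be identified in the limit from every datum.

\begin{theorem}\label{thm:conv}
Let $T>0$. There are a Borel solution operator $\Psi$, integers $m_n$ and depth-2 ReLU networks $\Gamma_n$, $\Gamma_n'$ such that, in the norm of $Y$,
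\begin{align*}
\mathcal R^{m_n}\circ\Gamma_n\big(\|u_0\|_2^2,\mathcal E^{m_n}(u_0)\big)&\to\Psi(u_0)&&\text{for every }u_0\in H,\\
\mathcal R^{m_n}\circ\Gamma_n'\circ\mathcal E^{m_n}(u_0)&\to\Psi(u_0)&&\text{for every }u_0\in\textstyle\bigcup_{s>0}V_s .
\end{align*}
The first sequence also converges in $L^2(\mathbb P;Y)$ for every Borel probability measure $\mathbb P$ with bounded support in $H$.
\end{theorem}

\begin{remark}
No subsequence is taken in Theorem \ref{thm:conv}, and the networks do not depend on $\mathbb P$. The theorem asserts existence and gives no training procedure. We do not know whether the energy input can be dropped on all of $H$. In Theorem \ref{thm:univ} the number $D$ depends on $f$ and $\varepsilon$, and the interval $I$ of Corollary \ref{cor} may be very short. We make no claim about the regularity of general trigonometric data.
\end{remark}

\section{Universality of the solution operator}\label{sec:univ}

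\subsection{Preliminaries}

We work on a large torus and rescale to $\T^3$ at the end. For $\pi\le L<\infty$ let $\T_L=\R^3/2L\mathbb Z^3$, and let $\T_\infty=\R^3$. Put $X=L^4(\R^3;\mathbb C^3)$. A field on $\T_L$ is regarded as an element of $X$ by restricting it to $[-L,L)^3$ and extending it by zero. Conversely, an element of $X$ defines a field on $\T_L$ by restriction to this cube. We write
\[
(D_t v)(y)=\sqrt t\,v(\sqrt t\,y),\qquad \|D_tv\|_4=t^{1/8}\|v\|_4 .
\]
Let $\LP$ be the Leray projector, and set
\[
\B_{t'}[F](t)=-\int_{t'}^te^{(t-\tau)\Delta}\LP\dv F(\tau)\,d\tau .
\]
On $\R^3$ the operator $e^{t\Delta}\LP\dv$ has a smooth kernel $\mathcal O_t(x)=t^{-2}\mathcal O_1(x/\sqrt t)$. On $\T_L$ its kernel is the periodization $\mathcal O_t^L$. Uniformly in $L$, for $1\le q\le q'\le\infty$,
\begin{equation}\label{oseen}
|\mathcal O_t(x)|\le C(|x|+\sqrt t)^{-4},\qquad
\|e^{t\Delta}\LP\dv F\|_{q'}\le Ct^{-\frac12-\frac32(\frac1q-\frac1{q'})}\|F\|_q .
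\end{equation}
We use the following standard facts about mild solutions with divergence-free data, of mean zero when $L<\infty$; see \cite{Kato,RRS}.

\begin{itemize}
\item[(S1)] An $L^4$ datum has a unique mild solution for a time $c\|u_0\|_4^{-8}$. It is smooth for $t>0$, and $\|u(t)\|_\infty\le Ct^{-3/8}\|u_0\|_4$ on this interval. If $\|u_0\|_3\le c$, it is global. By scaling, $c$ and $C$ do not depend on $L$.
\item[(S2)] On a fixed torus, every datum with a global solution has an $L^4$ neighbourhood of such data. On this neighbourhood the solution map is real-analytic, bounded and Lipschitz into $C([0,T];L^4)$ and into $C^1([t',T];H^2)$, for all $0<t'<T$. Distinct global solutions never meet, by backward uniqueness.
\item[(S3)] Suppose that data on $\T_L$ converge in $X$ as $L\to\infty$, and that the solution on $\R^3$ with the limiting datum lies in $C([0,T];L^4)$. Then the periodic solutions exist on $[0,T]$ for large $L$ and converge to it in $C([0,T];X)$.
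\end{itemize}
To see (S3), note that the periodic operators $e^{t\Delta}$, $e^{t\Delta}\LP\dv$ and $\LP$ obey uniform bounds and converge strongly to those on $\R^3$. For the first two this follows from the decay of the kernels. For $\LP$ it suffices to test on solenoidal fields in $C_c^\infty$ and on gradients of $C_c^\infty$ functions. The fixed points of the local contraction arguments therefore converge. The same reasoning applies to \eqref{pert} below.

\subsection{The unstable profile}

The following result is the only computer-assisted input. Let $(r,z)$ be cylindrical coordinates, let $|y|^2=r^2+z^2$, and put
\begin{gather*}
L_0=\partial_r^2+\tfrac3r\partial_r+\partial_z^2,\qquad L_1=L_0+\tfrac12(r\partial_r+z\partial_z+3),\\
J(\psi,\Omega)=r\partial_r\psi\,\partial_z\Omega-r\partial_z\psi\,\partial_r\Omega+2\psi\,\partial_z\Omega .
\end{gather*}

\begin{proposition}[{\cite[Proposition 1.2]{CIJP}}]\label{prop:profile}
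There are real $C^2$ functions $\psi,\Omega,\tilde\psi,\tilde\Omega$ of $(r,z)\in\R^2$, even in $r$, with $(\tilde\psi,\tilde\Omega)\ne0$, and a number $\lambda\in[0.23,0.24]$, such that
\[
L_0\psi=\Omega,\quad L_1\Omega+J(\psi,\Omega)=0,\qquad
L_0\tilde\psi=\tilde\Omega,\quad L_1\tilde\Omega+J(\psi,\tilde\Omega)+J(\tilde\psi,\Omega)=\lambda\tilde\Omega .
\]
Moreover, with $\sigma=130$ and for $|y|\ge1$,
\[
|\tilde\psi|+\big|\psi-\sigma z|y|^{-2}\big|\le C|y|^{-2},\qquad
|\tilde\Omega|+\big|\Omega+6\sigma z|y|^{-4}\big|\le C|y|^{-4}.
\]
\end{proposition}

Let $y^\perp=(-y_2,y_1,0)$, and define
\[
\mathcal A=-\psi y^\perp,\qquad U=\curl\mathcal A,\qquad \tilde U=-\curl(\tilde\psi y^\perp).
\]
The operator $L_0$ is the Laplacian of $\R^5$ acting on axisymmetric functions, and $L_0(z|y|^{-2})=-6z|y|^{-4}$. Interior gradient estimates give $|\nabla\tilde\psi|+|\nabla(\psi-\sigma z|y|^{-2})|\le C|y|^{-3}$ for $|y|\ge1$. Hence
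\[
|U|\le C(1+|y|)^{-1},\qquad |\curl U|+|\tilde U|\le C(1+|y|)^{-2},\qquad \tilde U\neq0 .
\]
The equations of Proposition \ref{prop:profile} are the vorticity form of two statements. The field $\mathbf U(t,x)=t^{-1/2}U(x/\sqrt t)$ solves the Navier--Stokes equations on $\R^3$ for $t>0$, and $t^{\lambda-1/2}\tilde U(x/\sqrt t)$ solves their linearization at $\mathbf U$. Both fields lie in $L^4$. By Liouville's theorem their pressures are given by Riesz transforms, so both are mild solutions.

\begin{lemma}\label{lem:cut}
For $0<t\le1$ there are an axisymmetric, swirl-free, divergence-free field $A(t)$, a function $p_A(t)$ and a field $F(t)$, all supported in $\{|x|\le2\}$, such that
\[
\partial_tA-\Delta A+\dv(A\otimes A)+\nabla p_A=F,\qquad\|F(t)\|_4\le Ct^{-1/2}.
\]
Moreover $A=\mathbf U$ for $|x|\le1$, and $|A|\le C(|x|+\sqrt t)^{-1}$. As $t\to0$, $A(t)$ converges to a field $A_0$ in $H^s(\R^3)$ for every $s<1/2$.
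\end{lemma}

\begin{proof}
Take a radial cutoff $\chi$, equal to $1$ for $|x|\le1$ and supported in $\{|x|\le 2\}$. Let $\mathcal A_t(x)=\mathcal A(x/\sqrt t)$. Set
\[
A=\curl(\chi\mathcal A_t)=\chi\mathbf U+\nabla\chi\times\mathcal A_t,\qquad p_A=\chi p,
\]
where $p$ is the pressure of $\mathbf U$. Then $F$ is supported in the shell $1\le|x|\le2$.

On this shell $\mathcal A_t$, $\nabla\mathcal A_t$ and $\Delta\mathcal A_t=-\curl\mathbf U$ are bounded. The leading part of $\mathcal A$ is homogeneous of degree zero, so $y\cdot\nabla\mathcal A=O(|y|^{-1})$ and $\partial_t\mathcal A_t=O(t^{-1/2})$ there. By the interior div--curl estimate, the $L^4$ average of $\nabla U$ over $\{\varrho\le|y|\le2\varrho\}$ is $O(\varrho^{-2})$ for $\varrho\ge1$. Thus $\nabla\mathbf U$ is bounded in $L^4$ of the shell. So is $p$, because $|\mathbf U|^2\le C|x|^{-2}$. These bounds control every term of $F$.

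The same estimate shows that $A(t)$ is bounded in $W^{1,q}$ for every $q<3/2$. It converges pointwise away from the origin, so the last assertion follows from Rellich's theorem.
\end{proof}

For $\Lambda\ge1$ and $\zeta\in X$, let $v$ solve
\[
v=e^{(t-1)\Delta}\zeta+\B_1[\mathbf U\otimes v+v\otimes\mathbf U]\quad\text{on }\R^3,
\]
and put $M_\Lambda\zeta=D_\Lambda v(\Lambda)$. We do not require $\zeta$ to be divergence-free. Self-similarity gives $M_{\Lambda\Lambda'}=M_\Lambda M_{\Lambda'}$, and $M_\Lambda\tilde U=\Lambda^\lambda\tilde U$.

The heat part $D_\Lambda e^{(\Lambda-1)\Delta}$ of $M_\Lambda$ has norm at most $\Lambda^{1/8}$. The remainder is compact, because multiplication by a continuous function vanishing at infinity, followed by convolution with an $L^1$ kernel, is compact on $L^4$. Therefore the spectrum of $M_2$ outside the disc of radius $2^{1/8}$ consists of isolated eigenvalues of finite multiplicity.

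Write the spectral radius of $M_2$ as $2^\alpha$, so that $\alpha\ge\lambda>1/8$. Let $X=X_1\oplus X_2$ be the spectral splitting in which $X_1$ corresponds to the eigenvalues of modulus $2^\alpha$. The space $X_1$ is finite-dimensional and has a real basis. Its elements are divergence-free. Indeed, the gradient part of $v$ solves the heat equation, so for $\zeta\in X_1$
\[
\|(I-\LP)\zeta\|_4\le C2^{j/8}\|M_2^{-j}\zeta\|_4\to0\qquad(j\to\infty).
\]
We fix $\kappa\in(\frac18,\frac12)$ and $\theta>0$ such that
\begin{itemize}
\item $6\theta<\alpha$, $\alpha-4\theta>\frac18$ and $\kappa-2\theta>\frac18$;
\item the spectral radius of $M_2$ on $X_2$ is less than $2^{\alpha-4\theta}$;
\item $M_2$ has no spectrum of modulus in $[2^{\kappa-2\theta},2^{\kappa+2\theta}]$.
\end{itemize}
The remaining parameters are chosen in this order: a large power $\Lambda$ of $2$, a small $\delta$, a small $t_0\le1$, and a large $L$.

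\subsection{The reference solution}

Put $t_m=t_0\Lambda^m$ for integers $m\le0$. We look for a solution $W=A+\varphi$ on $\T_L$. On $[t_m,t_{m+1}]$ the correction must satisfy
\begin{equation}\label{pert}
\varphi(t)=e^{(t-t_m)\Delta}\varphi(t_m)+\B_{t_m}[A\otimes\varphi+\varphi\otimes A+\varphi\otimes\varphi](t)-\int_{t_m}^te^{(t-\tau)\Delta}\LP F\,d\tau .
\end{equation}
For $m<0$ and small $\zeta\in X$, let $\Phi_m(\zeta)=D_{t_{m+1}}\varphi(t_{m+1})\in X$, where $\varphi$ solves \eqref{pert} on $\T_L$ with $\varphi(t_m)=D_{t_m}^{-1}\zeta$.

\begin{lemma}\label{lem:step}
Given $\Lambda$, there are $\delta,C>0$ such that the following holds for all small $t_0$, uniformly in $m<0$ and $\pi\le L\le\infty$. The map $\Phi_m$ is holomorphic near the ball $\{\|\zeta\|_4\le\delta\}$, and on this ball
\[
\|\Phi_m(0)\|_4\le Ct_m^{5/8},\qquad\|\Phi_m''(\zeta)\|\le C,\qquad\|\Phi_m'(\zeta)-M_\Lambda\|\le3\Lambda^{1/8}.
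\]
\end{lemma}

\begin{proof}
Rescale $[t_m,t_{m+1}]$ to $[1,\Lambda]$. The half-period becomes $L'=L/\sqrt{t_m}$. The coefficient $A$ becomes a field bounded by $C(1+|y|)^{-1}$ and equal to $\mathbf U$ for $|y|\le t_m^{-1/2}$. The force becomes $O(t_m^{5/8})$ in $L^4$. By \eqref{oseen}, Picard iteration in $C([1,\Lambda];L^4)$ converges for $\zeta$ in a complex ball whose radius depends only on $\Lambda$. This gives holomorphy and the first two bounds.

Up to an error $O(t_m^{5/8})$, the operator $\Phi_m'(0)$ is the periodic propagator linearized at the rescaled $A$, followed by $D_\Lambda$. Its heat part and the heat part of $M_\Lambda$ each have norm at most $\Lambda^{1/8}$. We claim that the two Duhamel parts differ by $o(1)$ in operator norm as $t_0\to0$.

Replacing both coefficients by $\mathbf U1_{\{|y|\le\varrho\}}$ changes these parts by $O(1/\varrho)$. After this replacement, the heat flow is only evaluated in $\{|y|\le\varrho\}$, and $e^{t\Delta}\LP\dv$ only acts on fields supported there. The periodic and whole-space versions of these operators differ by at most a constant times the $L^1$ norm of their kernels on $\{|y|\ge L'-\varrho\}$. This tends to zero as $L'\to\infty$, which proves the claim. The third bound now follows from the second one if $\delta$ is small.
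\end{proof}

\begin{lemma}\label{lem:ref}
If $\Lambda$ is large, $t_0$ is small and $L<\infty$ is large, there is a real, mean-zero, smooth solution $W$ of the Navier--Stokes equations on $(0,\infty)\times\T_L$ with the following properties.
\begin{enumerate}
\item The fields $\varphi_m=D_{t_m}(W-A)(t_m)$ satisfy $\varphi_{m+1}=\Phi_m(\varphi_m)$ and $\|\varphi_m\|_4\le\delta/2$.
\item $\|W(t)\|_4\le Ct^{-1/8}$ and $\|W(t)\|_\infty\le Ct^{-1/2}$ for $t\le t_0$.
\item $W(t)\to A_0$ in $H^s(\T_L)$ as $t\to0$, for every $s<1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Construction up to time $t_0$.} Here we allow any $\pi\le L\le\infty$. Let $\Pi_-$ and $\Pi_+$ be the spectral projections of $M_2$ inside and outside the circle of radius $2^\kappa$. With a constant $C_0$ independent of $\Lambda$,
\[
\|M_\Lambda^j\Pi_-\|\le C_0\Lambda^{(\kappa-2\theta)j},\qquad
\|M_\Lambda^{-j}\Pi_+\|\le C_0\Lambda^{-(\kappa+2\theta)j}\qquad(j\ge0).
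\]
Put $Q_j=\Phi_j-M_\Lambda$. Every solution of
\begin{equation}\label{LPeq}
\varphi_m=\sum_{j<m}M_\Lambda^{m-1-j}\Pi_-Q_j(\varphi_j)-\sum_{m\le j<0}M_\Lambda^{m-1-j}\Pi_+Q_j(\varphi_j),\qquad m\le0,
\end{equation}
satisfies $\varphi_{m+1}=\Phi_m(\varphi_m)$.

Consider sequences with $\|\varphi_m\|_4\le\frac\delta2\Lambda^{\kappa m}$. For $\kappa'\in\{\kappa,\kappa-\theta\}$, the right side of \eqref{LPeq} is Lipschitz in the norm $\sup_m\Lambda^{-\kappa'm}\|\varphi_m\|_4$. By Lemma \ref{lem:step} its Lipschitz constant is at most $C_1\Lambda^{1/8-\kappa'}$, with $C_1$ independent of $\Lambda$. We choose $\Lambda$ so that this is at most $1/2$. The image of the zero sequence has norm $O(t_0^{5/8})$. Hence, for small $t_0$, there is a unique fixed point in this set. By uniqueness it is real.

Joining the solutions of \eqref{pert}, we obtain $\varphi$ on $(0,t_0]$ with $\|\varphi(t)\|_4\le Ct^{\kappa-1/8}$. Since this tends to zero, \eqref{pert} holds with initial time $0$ and zero initial value. Also $\int A=0$ and hence $\int F=0$. So $\varphi$ is divergence-free, and it has mean zero if $L<\infty$. Thus $W=A+\varphi$ solves the Navier--Stokes equations, and (2) follows from $\|A(t)\|_4\le Ct^{-1/8}$ and (S1). The tensor in \eqref{pert} has $L^2$ norm at most $C\tau^{\kappa-1/4}$, so
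\[
\|\varphi(t)\|_{\dot H^s}\le Ct^{\kappa+\frac14-\frac s2}+Ct^{\frac12-\frac s2}\qquad(0\le s<\tfrac12).
\]
This proves (3). The energy identity then gives $\|W(t)\|_2\le\|A_0\|_2$ for as long as $W$ is smooth.

\emph{Global continuation.} We display the dependence on $L$ by a superscript. For $L=\infty$, equation \eqref{LPeq} is equivariant under rotations about the $x_3$-axis and reflections in planes containing it. By uniqueness, $W^\infty$ is axisymmetric and swirl-free. Such a field in $H^2(\R^3)$ generates a global smooth solution, by the theorem of Ladyzhenskaya and Ukhovskii--Yudovich; see \cite{LMNP}. By the energy identity, there are times $T_1>t_0$ at which $\|W^\infty(T_1)\|_4$ is as small as we wish.

For each $m$, the difference $\Phi^L_m(\varphi^\infty_m)-\Phi_m^\infty(\varphi_m^\infty)$ tends to zero in $X$ as $L\to\infty$, as in (S3). It is also $O(\Lambda^{\kappa m})$ uniformly in $L$. The contraction estimate with $\kappa'=\kappa-\theta$ therefore gives $\varphi_0^L\to\varphi_0^\infty$. By (S3), $W^L$ exists up to time $T_1$ for large $L$, and $W^L(T_1)\to W^\infty(T_1)$ in $X$. Since
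\[
\|W^L(T_1)\|_3\le\|A_0\|_2^{1/3}\|W^L(T_1)\|_4^{2/3},
\]
a suitable choice of $T_1$ and (S1) show that $W^L$ is global for all large $L$.
\end{proof}

\subsection{Amplification of perturbations}

From now on $L$ is fixed. We use the equivalent norm $|\zeta|=\max(\|\zeta_1\|_4,\|\zeta_2\|_4)$ on $X=X_1\oplus X_2$, and the corresponding operator norms. For $n\le m\le0$ put
\[
S_m=\Phi_m'(\varphi_m)\quad(m<0),\qquad S_{m,n}=S_{m-1}\cdots S_n,\qquad G_n=\|S_{0,n}|_{X_1}\|,\qquad\mu=\Lambda^{\alpha-2\theta}.
\]
The number $G_n$ is the gain between the times $t_n$ and $t_0$. We normalize by the actual gain, so we need no information on the multiplicity or the phases of the leading eigenvalues.

\begin{lemma}\label{lem:amp}
Suppose that $\Lambda$ was chosen large enough. There are $c_0,C>0$ such that the following holds for all $n<0$.
\begin{enumerate}
\item $G_n\ge\mu^{-n}$, and $\|S_{m,n}\|\le3\mu^mG_n$ for $n\le m\le0$.
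\item There is $\zeta\in X_1$ with $|\zeta|\le1$ and $|S_{0,n-1}\zeta|\ge G_n/2$.
\item For $|\zeta|\le c_0$, the orbit of $\varphi_n+\zeta/G_n$ under $\Phi_n,\dots,\Phi_{-1}$ is defined. Write it as $\varphi_m+\eta_m(\zeta)$. Then $\eta_m$ is holomorphic, and
\[
\|\eta_m'(\zeta)\|\le C\mu^m,\qquad\|\eta_0'(\zeta)-G_n^{-1}S_{0,n}\|\le C|\zeta| .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For large $\Lambda$, the spectral radius formula shows that $M_\Lambda$ has norm at most $\Lambda^{\alpha+\theta}$, expands $X_1$ by at least $\Lambda^{\alpha-\theta}$, and has norm at most $\Lambda^{\alpha-4\theta}$ on $X_2$. Lemma \ref{lem:step} gives $\|S_m-M_\Lambda\|\le\Lambda^{\alpha-4\theta}$. Let $\mathcal C=\{|\zeta_2|\le|\zeta_1|\}$. For large $\Lambda$ we obtain
\begin{equation}\label{cone}
\|S_m\|\le\Lambda^{\alpha+2\theta},\qquad
|(S_m\zeta)_2|\le\tfrac\mu6|\zeta|\quad(\zeta\in X),\qquad
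|(S_m\zeta)_1|\ge\mu|\zeta|\quad(\zeta\in\mathcal C).
\end{equation}
Thus $\mathcal C$ is invariant, and its vectors grow by at least $\mu$ at each step. Writing $\gamma=\|S_{m,n}|_{X_1}\|$, we get $\mu^{m-n}\le\gamma\le\mu^mG_n$. Moreover $\zeta\mapsto(S_{m,n}\zeta)_1$ is injective on $X_1$, and hence it maps $X_1$ onto itself.

Given $\zeta_2\in X_2$, choose $\zeta'\in X_1$ with $(S_{m,n}(\zeta_2-\zeta'))_1=0$. Neither $\zeta_2-\zeta'$ nor any of its iterates up to step $m$ is a nonzero vector of $\mathcal C$. So $|\zeta'|\le|\zeta_2|$, and \eqref{cone} gives $|S_{m,n}(\zeta_2-\zeta')|\le\mu^{m-n}|\zeta_2|$. Writing $\zeta=(\zeta_1+\zeta')+(\zeta_2-\zeta')$, we find $\|S_{m,n}\|\le3\gamma$. This proves (1).

For (2), take a unit vector $e\in X_1$ with $|S_{0,n}e|=G_n$, and choose $\zeta\in X_1$ with $(S_{n-1}\zeta)_1=e$. Then $|\zeta|\le1/\mu$ and $|(S_{n-1}\zeta)_2|\le1/6$. By (1), $|S_{0,n-1}\zeta|\ge G_n-3G_n/6$.

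For (3), we show by induction on $m$ that $|\eta_m|\le6\mu^m|\zeta|$ whenever $|\zeta|\le2c_0$. For small $c_0$ this keeps the orbit in the domain of the maps $\Phi_m$. Taylor's formula, (1) and \eqref{cone} give
\[
|\eta_m|\le3\mu^m|\zeta|+C\sum_{n\le j<m}\Lambda^{(\alpha+2\theta)(m-1-j)}\mu^{2j}|\zeta|^2
\le3\mu^m|\zeta|+C\mu^{2m}|\zeta|^2 ,
\]
since $\mu^2>\Lambda^{\alpha+2\theta}$. This closes the induction if $c_0$ is small. Each $\eta_m$ is a composition of holomorphic maps, and $\eta_0'(0)=G_n^{-1}S_{0,n}$. The stated bounds follow from Cauchy's estimates.
\end{proof}

\subsection{Small vortices as neurons}

In this subsection we work on $\R^3$. Let $\mathcal D$ be the space of real divergence-free fields $h$ with $\hat h\in C_c^\infty(\R^3\setminus\{0\})$. Put
\[
\|v\|_{\mathcal W}=\sup_{t\ge0,\,x\in\R^3}(1+|x|+\sqrt t)^4|v(t,x)|,\qquad\|h\|_*=\|e^{t\Delta}h\|_{\mathcal W}.
\]
The norm $\|h\|_*$ is finite on $\mathcal D$. As in \cite{Miy},
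\[
\|\B_0[v\otimes v']\|_{\mathcal W}\le C\|v\|_{\mathcal W}\|v'\|_{\mathcal W}.
\]
To check this, put $d=1+|x|+\sqrt t$ and split the convolution according to whether $|x-y|+\sqrt{t-\tau}\ge d/2$. On the first region the kernel is $O(d^{-4})$ and $(1+|y|+\sqrt\tau)^{-8}$ is integrable. On the second region this weight is $O(d^{-8})$ and the kernel has integral $O(d)$.

So there is an absolute constant $\delta_*>0$ such that every $h\in\mathcal D$ with $\|h\|_*<\delta_*$ has a global solution $v_h$ with $\|v_h\|_{\mathcal W}\le2\delta_*$. It is given by a convergent power series in $h$. We will decrease $\delta_*$ once more, by an absolute factor, in Lemma \ref{lem:resp}.

Let $\Sym$ be the space of real, symmetric, traceless $3\times3$ matrices, and let $(\cdot)^\circ$ denote the traceless part. Our activation function is
\[
\mm(h)=\int_0^\infty\!\!\int_{\R^3}(v_h\otimes v_h)^\circ\,dx\,dt\in\Sym .
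\]

\begin{lemma}\label{lem:taylor}
For every $k\ge2$ there is $h\in\mathcal D$ with $\frac{d^k}{d\epsilon^k}\mm(\epsilon h)\big|_{\epsilon=0}\ne0$.
\end{lemma}

\begin{proof}
By polarization it suffices to show that the symmetric $k$-linear form $\mm^{(k)}(0)$ is nonzero on the complexification of $\mathcal D$.

Consider $k$ waves $(\xi_j,b_j)\in\R^3\times\R^3$ with $b_j\perp\xi_j$, and write $\xi_J=\sum_{j\in J}\xi_j$. Call them \emph{admissible} if $\xi_1+\dots+\xi_k=0$ and $\xi_J\ne0$ for every nonempty proper subset $J$ of $\{1,\dots,k\}$. For these $J$ define $u_{\{j\}}(t)=e^{-|\xi_j|^2t}b_j$ and, if $|J|\ge2$,
\begin{equation}\label{tree}
u_J(t)=-i\sum_{J=J_1\sqcup J_2}\int_0^te^{-|\xi_J|^2(t-\tau)}(u_{J_1}\cdot\xi_J)\,\LP_{\xi_J}u_{J_2}\,d\tau .
\end{equation}
Here $\LP_\xi$ is the projection onto $\xi^\perp$, and the sum is over ordered partitions into nonempty sets. Each $u_J$ decays exponentially in time. Put
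\[
m=\sum_{\{1,\dots,k\}=J_1\sqcup J_2}\int_0^\infty(u_{J_1}\otimes u_{J_2})^\circ\,dt .
\]
This symbol is continuous on admissible configurations.

Let $\hat h_j(\xi)$ be $\LP_\xi b_j$ times a narrow nonnegative bump around $\xi_j$. By Picard iteration and Plancherel's theorem, $\mm^{(k)}(0)[h_1,\dots,h_k]$ is a nonzero constant times the integral of $m$, evaluated at the waves $(\xi_j',\hat h_j(\xi_j'))$, over $\{\sum\xi_j'=0\}$. It is therefore enough to find an admissible configuration with $m\ne0$. We argue by induction on $k$.

For $k=2$, the waves $(\pm\xi,b)$ give $m=(b\otimes b)^\circ/|\xi|^2\ne0$.

Suppose that $m\neq0$ for a configuration of $k$ waves, and let $(\xi,b)$ be the last of them. Choose a unit vector $e$ orthogonal to $\xi$ and $b$. Replace the last wave by the two \emph{fast} waves
\[
(\xi+Ne,\;b)\qquad\text{and}\qquad(-Ne,\;\xi).
\]
The new configuration is admissible for large $N$. Denote its coefficients by $\tilde u_J$ and its symbol by $\tilde m$. Put $\gamma=-i|\xi|^2/2$. Induction on $|J|$ in \eqref{tree} gives the following.
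\begin{itemize}
\item If $J$ contains no fast wave, then $\tilde u_J=u_J$.
\item If $J$ contains exactly one fast wave, then $|\tilde u_J|\le Ce^{-N^2t/2}$. If moreover $|J|\ge2$, then $|\tilde u_J|\le CN^{-1}e^{-N^2t/2}$. Indeed, $\xi_J$ contributes a factor $N$ and the time integral contributes $N^{-2}$.
\item Suppose $J$ contains both fast waves, and let $J'$ be obtained by merging them back into the last wave. Then $N^2|\tilde u_J|\le Ce^{-ct}$, and $N^2\tilde u_J(t)\to\gamma u_{J'}(t)$ for every $t>0$.
\end{itemize}
For the last item, when $J$ consists of the two fast waves alone, we have exactly
\[
N^2\tilde u_J=\gamma(1-e^{-2N^2t})e^{-|\xi|^2t}b .
\]
When $|J|\ge3$, a partition that separates the fast waves gives a source $O(N^{-1}e^{-N^2\tau})$, since $\xi_J$ does not depend on $N$. Its contribution is $O(N^{-3}e^{-ct})$. The other partitions of $J$ correspond bijectively to the partitions of $J'$, and dominated convergence applies to them.

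Since $k+1\ge3$, the same splitting applies to $\tilde m$. It gives $N^2\tilde m\to\gamma m\ne0$.
\end{proof}

\begin{lemma}\label{lem:dense}
Let $K$ be a compact subset of a real Banach space $E$. Consider the finite sums
\begin{equation}\label{net}
\Sigma(a)=\sum_{j=1}^N\omega_j\,\mm(h_j(a)),
\end{equation}
where $\omega_j>0$ and each $h_j$ is a continuous affine map from $E$ into a finite-dimensional subspace of $\mathcal D$, with $\|h_j\|_*<\delta_*$ on $K$. These sums are dense in $C(K;\Sym)$.
\end{lemma}

\begin{proof}
Let $\mathcal K$ be their closure, which is a convex cone. Rotating $h$ by $Q\in SO(3)$ preserves $\|h\|_*$ and replaces $\mm(h)$ by $Q\mm(h)Q^T$. The representation of $SO(3)$ on $\Sym$ is absolutely irreducible of dimension $5$. By Schur's orthogonality relations, for any $Z,\Sigma',\Sigma''\in\Sym$ and any constant $C$,
\[
\int_{SO(3)}\big(C+5\langle Q\Sigma'Q^T,\Sigma''\rangle\big)\,QZQ^T\,dQ=\langle Z,\Sigma'\rangle\Sigma'' .
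\]
The weight is positive for large $C$. Approximating the integral by finite sums, we see that $a\mapsto\langle\mm(h(a)),\Sigma'\rangle\Sigma''$ belongs to $\mathcal K$ for every affine $h$ as in the statement.

Let $\mathcal F$ be the set of $\phi\in C(K)$ such that $\phi\Sigma''\in\mathcal K$ for all $\Sigma''\in\Sym$. It is a closed linear subspace. Given $k\ge2$, Lemma \ref{lem:taylor} provides $h$ and $\Sigma'$ such that the analytic function $\phi(\epsilon)=\langle\mm(\epsilon h),\Sigma'\rangle$ has $\phi^{(k)}(0)\ne0$. For every continuous affine $\ell:E\to\R$ and all small $\epsilon$, the function $\phi(\epsilon\ell)$ lies in $\mathcal F$. Taking $k$-th difference quotients at $\epsilon=0$ gives $\ell^k\in\mathcal F$.

These powers span all polynomials of degree at most $k$ in continuous linear functionals. As $k$ is arbitrary, the Stone--Weierstrass theorem gives $\mathcal F=C(K)$.
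\end{proof}

\subsection{The response to small vortices}

Fix $\tau_*>0$. Let $B$ be a smooth solution on $[0,\tau_*]\times\T_{L'}$, where $L'^2\ge\tau_*$, and suppose $|B|\le C_B$. For $\Sigma\in\Sym$ and $y\in\T_{L'}$, the linear response $q=q[\Sigma,y]$ to a point stress is defined by
\begin{equation}\label{point}
q(t)=-\mathcal O^{L'}_t(\cdot-y)\Sigma+\B_0[B\otimes q+q\otimes B](t).
\end{equation}
The first term is $O(|\Sigma|t^{-7/8})$ in $L^{4/3}$. By \eqref{oseen} and the singular Gronwall inequality, there is a unique solution with the same bound. The linearized propagator over a time $t\le\tau_*$ maps $L^{4/3}$ to $L^4$ with norm $O(t^{-3/4})$. Hence
\begin{equation}\label{qbound}
\|q[\Sigma,y](\tau_*)\|_4\le C(\tau_*,C_B)|\Sigma| .
\end{equation}

Now fix a sum \eqref{net}. For $\rho>0$ put $\rho_j=\omega_j^{1/3}\rho$ and $y_j=y+(j\sqrt\rho,0,0)$. Let $z_0^{\rho,y}(a)$ be the periodization of
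\[
\sum_{j=1}^N\rho_j^{-1}\,h_j(a)\Big(\frac{x-y_j}{\rho_j}\Big).
\]
This is a divergence-free, mean-zero trigonometric polynomial, and it is affine in $a$. Its frequencies are $O(1/\rho)$, and its $L^2$ norm is $O(\rho^{1/2})$ for $a\in K$.

\begin{lemma}\label{lem:resp}
Let $\rho\to0$ and $L'\to\infty$, with $\tau_*$, $C_B$ and \eqref{net} fixed. Then the solution $u$ with datum $B(0)+z_0^{\rho,y}(a)$ is eventually smooth on $[0,\tau_*]$, and
\[
\big\|\rho^{-3}(u-B)(\tau_*)-q[\Sigma(a),y](\tau_*)\big\|_4\to0 .
\]
Both assertions are uniform in $a\in K$, $y$ and $B$.
\end{lemma}

\begin{proof}
\emph{The free vortices.} Let $(z_i)$ list the whole-space solutions
\[
\rho_j^{-1}v_{h_j(a)}\big(t/\rho_j^2,(x-y_j)/\rho_j\big)
\]
and all their periodic translates. Put
\[
z=\sum_iz_i,\qquad Z=\sum_i|z_i|,\qquad\Xi=z\otimes z-\sum_iz_i\otimes z_i .
\]
A vortex of scale $\rho_j$ centred at $x'$ is bounded by $2\delta_*\rho_j^3(\rho_j+|x-x'|+\sqrt t)^{-4}$. The centres are at least $\sqrt\rho$ apart. So, at any point, all vortices except the nearest one contribute $O(\rho)$ in total. For small $\rho$ and $t\le\tau_*$ it follows that
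\begin{equation}\label{Z}
\|Z(t)\|_\infty\le\min\big(3\delta_*t^{-1/2},\,C\rho^{1/2}t^{-3/4}\big),\qquad
\|Z(t)\|_{4/3}\le C\rho^3t^{-7/8},\qquad|\Xi|\le C\rho Z .
\end{equation}

We claim that
\begin{equation}\label{far}
\rho^{-3}z+\mathcal O_t^{L'}(\cdot-y)\Sigma(a)\to0\qquad\text{in }L^1(0,\tau_*;L^{4/3}).
\end{equation}
Fix $t>0$. By Duhamel's formula, $\rho^{-4}v_h(t/\rho^2,x/\rho)$ is the sum of an exponentially small heat term and
\[
-\int_0^{t/\rho^2}\!\!\int_{\R^3}\mathcal O_{t-\rho^2\tau}(x-\rho x')\,(v_h\otimes v_h)(\tau,x')\,dx'\,d\tau .
\]
On the range $\tau>t/(2\rho^2)$ we have $|v_h|^2=O(\rho^8)$, and the kernel has integral $O(\rho^{-5})$. This range therefore contributes $O(\rho^3)$. By dominated convergence the rest tends to $-\mathcal O_t(x)\mm(h)$, because $\LP\dv$ annihilates scalar multiples of the identity. The convergence is uniform for $\|h\|_*<\delta_*$, and it is dominated by $C(|x|+\sqrt t)^{-4}$. The periodic translates contribute $O(L'^{-4})$ pointwise to $\rho^{-3}z$ and to $\mathcal O_t^{L'}$, which is negligible in $L^{4/3}(\T_{L'})$. Since $\rho_j^3=\omega_j\rho^3$ and $y_j-y\to0$, this proves \eqref{far}.

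\emph{The remainder.} Write $u=B+z+r$. Then
\begin{equation}\label{rem}
r=\B_0\big[B\otimes(z+r)+(z+r)\otimes B+\Xi'\big],\qquad
\Xi'=\Xi+z\otimes r+r\otimes z+r\otimes r .
\end{equation}
We use the two norms
\[
\sup_{t\le\tau_*}e^{-\gamma t}t^{1/4}\|r(t)\|_\infty,\qquad
\sup_{t\le\tau_*}e^{-\gamma t}t^{3/8}\|r(t)\|_{4/3}.
\]
In both norms, the terms of \eqref{rem} that are linear in $r$ have operator norm at most $C\delta_*+CC_B\gamma^{-1/2}$, with an absolute constant $C$. We fix $\delta_*$ small and then $\gamma$ large, so that this is at most $1/4$. By \eqref{Z}, the terms without $r$ are $O(\rho^{1/2})$ in the first norm and $O(\rho^3)$ in the second. A contraction argument in the first norm, followed by absorption in the second, gives
\[
\|r(t)\|_\infty\le C\rho^{1/2}t^{-1/4},\qquad\|r(t)\|_{4/3}\le C\rho^3t^{-3/8}.
\]
In particular $u$ is a mild solution in $L^3(0,\tau_*;L^\infty)$ with a smooth datum, so it is smooth. Furthermore,
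\[
\rho^{-3}\|\Xi'(t)\|_{4/3}\le C\rho t^{-7/8}+Ct^{-3/8}\min\big(t^{-1/2},\rho^{1/2}t^{-3/4}\big)+C\rho^{1/2}t^{-5/8},
\]
and the right side tends to zero in $L^1(0,\tau_*)$.

\emph{The limit.} The field $q^\rho=\rho^{-3}(z+r)$ satisfies
\[
q^\rho=\rho^{-3}z+\B_0[B\otimes q^\rho+q^\rho\otimes B]+\rho^{-3}\B_0[\Xi'] .
\]
Subtract \eqref{point} with $\Sigma=\Sigma(a)$. The term containing $B$ is a contraction on $L^1(e^{-\gamma t}dt;L^{4/3})$ for large $\gamma$. By \eqref{far}, we conclude that $q^\rho-q\to0$ in $L^1(0,\tau_*;L^{4/3})$.

Choose a time $t'\in(\tau_*/4,\tau_*/2)$ at which $\|(q^\rho-q)(t')\|_{4/3}=o(1)$. On $[t',\tau_*]$, the field $q^\rho$ solves the linearized equation with $B$ replaced by $B+(z+r)/2$. This coefficient differs from $B$ by $O(\rho^{1/2})$ in $L^\infty$. The smoothing estimate from $L^{4/3}$ to $L^4$ completes the proof.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:univ} and Corollary \ref{cor}}

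The Navier--Stokes scaling from $\T_L$ to $\T^3$ multiplies the $\dot H^s$ norm by $(L/\pi)^{s-1/2}$. The norm of the compactly supported field $A_0$ in $H^s(\T_L)$ is bounded uniformly in $L$. We take $L$ so large that the rescaled field $g$ has $\|g\|_{V_s}<R$. It remains to prove (1) and (2) on $\T_L$, with $A_0$ in place of $g$.

\medskip\noindent\emph{Step 1: a point stress attains the full gain.}
For $n<0$ we apply the previous subsection with
\[
\tau_*=\Lambda-1,\qquad L'=L/\sqrt{t_{n-1}},\qquad B(t)=D_{t_{n-1}}W\big(t_{n-1}(1+t)\big).
\]
By Lemma \ref{lem:ref}, the bound $C_B$ does not depend on $n$. Put $q_n[\Sigma,y]=D_\Lambda q[\Sigma,y](\tau_*)\in X$. By \eqref{qbound}, $|q_n[\Sigma,y]|\le C|\Sigma|$.

Let $(e_i)$ be a real basis of $X_1$. By Lemma \ref{lem:amp},
\[
\max_i|S_{0,n-1}e_i|\ge cG_n,\qquad\|S_{0,n-1}\|\le CG_n .
\]
The fields $\Delta k$, with $k\in C_c^\infty$ divergence-free, are dense among divergence-free $L^4$ fields. Indeed, a divergence-free $L^{4/3}$ field that annihilates them has harmonic curl, and so it vanishes. We can therefore fix real fields $k_i$, independent of $n$, with $\max_i|S_{0,n-1}\Delta k_i|\ge cG_n/2$.

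Now $\Delta k_i=\dv F_i$, where $F_i=\nabla k_i+\nabla k_i^T$ takes values in $\Sym$. For large $|n|$, linearity of \eqref{point} gives
\[
S_{n-1}\Delta k_i=-\int q_n[F_i(y),y]\,dy .
\]
Expand $F_i(y)$ in a basis of $\Sym$ and pass to a subsequence $n\to-\infty$. We obtain one basis element $\Sigma_*$ and points $y^{(n)}$ such that $v_n=q_n[\Sigma_*,y^{(n)}]$ satisfies
\begin{equation}\label{gain}
|v_n|\le C,\qquad|S_{0,n}v_n|\ge c'G_n,
\end{equation}
with $c'>0$ independent of $n$.

\medskip\noindent\emph{Step 2: the arc of solutions.}
Let $\zeta$ be a real, divergence-free, mean-zero field on $\T_{L/\sqrt{t_n}}$ with $|\zeta|\le c_0$. Let $u_{n,\zeta}$ be the solution that equals $W(t_n)+G_n^{-1}D_{t_n}^{-1}\zeta$ at time $t_n$. In particular $u_{n,0}=W$. By Lemma \ref{lem:amp}(3), this solution exists up to time $t_0$, where it is within $O(c_0)$ of $W(t_0)$ in $L^4$. After decreasing $c_0$, it is global by (S2). Put $\beta=\alpha-2\theta-\frac18>0$. Lipschitz dependence within each step, Lemma \ref{lem:amp}(3) and (S2) give, for every $T$,
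\begin{equation}\label{lip}
\|u_{n,\zeta}(t)-u_{n,\zeta'}(t)\|_4\le C_Tt^\beta|\zeta-\zeta'|\qquad(t_n\le t\le T+1).
\end{equation}
By parabolic smoothing, these solutions are bounded in $C^1([t',T+1];H^2)$, uniformly in $\zeta$ and in $n$ with $t_n\le t'/2$.

Fix a small $c_1>0$ with $2c_1|v_n|\le c_0$, and set $u_n^c=u_{n,cc_1v_n}$ for $c\in[-1,1]$. By the Arzel\`a--Ascoli theorem, along a further subsequence, $u_n^c\to u^c$ in $C([t',T];H^1)$ for all $0<t'<T$, uniformly in $c$. Each $u^c$ is a smooth solution for $t>0$. By \eqref{lip}, $\|u^c(t)-W(t)\|_4\le Ct^\beta$ for $t\le1$. Hence $u^c(t)\to A_0$ in $L^2$ as $t\to0$, uniformly in $c$. The energy identity thus holds from time zero, and $u^c$ is a Leray--Hopf solution with datum $A_0$.

By Lemma \ref{lem:amp}(3),
\[
\partial_c\,\eta_0(cc_1v_n)=c_1G_n^{-1}S_{0,n}v_n+O(c_1^2).
\]
For small $c_1$, \eqref{gain} then gives $\|u^c(t_0)-u^{\tilde c}(t_0)\|_4\ge c''|c-\tilde c|$ with $c''>0$. Forward and backward uniqueness give injectivity at every $t>0$. The maps $c\mapsto\eta_m(cc_1v_n)$ are holomorphic and uniformly bounded on the disc $|c|<2$. By Vitali's theorem $c\mapsto u^c(t_m)$ is analytic, and by (S2) so is $c\mapsto u^c(t)$ for every $t>0$. This proves (1).

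\medskip\noindent\emph{Step 3: the affine family.}
Let $K,f,T,\varepsilon$ be given, and let $\varepsilon'>0$ be small. By Lemma \ref{lem:dense}, choose a sum \eqref{net} with
\[
|\Sigma(a)-c_1f(a)\Sigma_*|<\varepsilon'\qquad(a\in K).
\]
This choice does not depend on $n$. Put $\rho=G_n^{-1/3}$, which tends to zero as $n\to-\infty$, and define
\begin{equation}\label{data}
u_0(a)=W(t_{n-1})+D_{t_{n-1}}^{-1}z_0^{\rho,y^{(n)}}(a).
\end{equation}
This field is smooth and affine in $a$. The second term has $\dot H^s$ norm $O((\rho\sqrt{t_{n-1}})^{1/2-s})$. So $u_0(a)\to A_0$ in $H^s$, uniformly on $K$.

Let $u_a$ be the solution with datum \eqref{data} at time zero. By Lemma \ref{lem:resp}, it is smooth up to time $t_n-t_{n-1}$. At that time it equals $W(t_n)+G_n^{-1}D_{t_n}^{-1}\zeta_a$, where
\begin{equation}\label{zeta}
\zeta_a=q_n[\Sigma(a),y^{(n)}]+o(1)=f(a)c_1v_n+O(\varepsilon')+o(1)\qquad\text{in }X .
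\end{equation}
The constant in $O(\varepsilon')$ comes from \eqref{qbound}, so it does not depend on the sum \eqref{net}. Thus $|\zeta_a|\le c_0$ for small $\varepsilon'$ and large $|n|$. Consequently $u_a$ is global, and
\[
u_a(t)=u_{n,\zeta_a}(t+t_{n-1})\qquad(t\ge t_n-t_{n-1}).
\]

We compare $u_a$ with $u^{f(a)}$, first on a short interval $[0,t']$. For $t\le t_n-t_{n-1}$, the energy estimate around the bounded field $B$ gives
\[
\|u_a(t)-W(t+t_{n-1})\|_2\le C\|u_0(a)-W(t_{n-1})\|_2=o(1).
\]
For later times, \eqref{lip} bounds the same difference by $C(t+t_{n-1})^\beta$. Hence on $[0,t']$ both $u_a$ and $u^{f(a)}$ stay within $\vartheta(t')+o(1)$ of $A_0$ in $L^2$. Here $\vartheta(t')\to0$ as $t'\to0$, and $\vartheta$ does not depend on $a$ or $\varepsilon'$. By the energy identity, the dissipation of each solution on $[0,t']$ is $O(\vartheta(t'))+o(1)$.

On $[t',T]$ we use \eqref{lip}, \eqref{zeta}, the convergence $u_n^c\to u^c$ and the fact that $t_{n-1}\to0$. They show that $u_a-u^{f(a)}$ is $O(\varepsilon')+o(1)$ in $C([t',T];L^2)$. Interpolating with the uniform $H^2$ bound, we get the bound $C(t',T)\sqrt{\varepsilon'}+o(1)$ in $C([t',T];H^1)$.

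We choose first $t'$, then $\varepsilon'$, and then $n$. This gives the estimates in (2). Finally, we replace $W(t_{n-1})$ in \eqref{data} by a sufficiently high Fourier truncation. By (S2) and the compactness of $K$, the data remain regular. By the energy estimate for differences of smooth solutions, the strict inequalities persist. The affine map now takes values in the span of finitely many modes. This proves Theorem \ref{thm:univ}. \qed

\medskip
For Corollary \ref{cor}, injectivity provides an index $k$ for which $\phi(c)=\langle u^c(T),w_k\rangle$ is not constant. Being analytic, $\phi$ is strictly monotone on some closed interval. Let $I$ be the image of that interval. Now apply Theorem \ref{thm:univ} to $\phi^{-1}\circ f$, with an accuracy smaller than both $\varepsilon$ and $R-\|g\|_{V_s}$. \qed

\section{Learning operators in 3D}\label{sec:learn}

\subsection{The number of neurons}

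We prove Theorem \ref{thm:size}. Take the solutions $u^c$ of Theorem \ref{thm:univ}. Let $e$ be the unit vector of $L^2(0,T;H)$ in the direction of $u^1-u^{-1}$, and put
\[
\Theta(b)=\langle u^{\cos4\pi b},e\rangle_{L^2(0,T;H)} .
\]
This function is continuous, non-constant and $\frac12$-periodic. Its distance $d_0$ in $L^2(0,1)$ from the polynomials of degree at most two is therefore positive. The number $d_0$ depends only on $s$, $R$ and $T$.

Given $N$, put $M=2\cdot3^N$. Apply Theorem \ref{thm:univ} with $K=[0,1]$ and $f(a)=\cos(4\pi Ma)$, to a sufficiently small accuracy. We obtain a non-degenerate segment $u_0(a)$ of regular trigonometric data, with $V_s$ norms less than $R$, such that
\[
|\langle\Psi(u_0(a)),e\rangle-\Theta(Ma)|<d_0/5\qquad(0\le a\le1).
\]

Along this segment, every input of a learning operator is a polynomial in $a$ of degree at most two. Process the neurons one at a time. Each of them splits every existing interval into at most three intervals, on which its output is again such a polynomial. So, with at most $N$ neurons, the function $a\mapsto\langle\Psi_{NN}(u_0(a)),e\rangle$ is piecewise quadratic with fewer than $3^N$ breakpoints.

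At least half of the intervals $(j/M,(j+1)/M)$ contain no breakpoint. On each of these, the squared $L^2$ distance of this function from $\Theta(Ma)$ is at least $d_0^2/M$. Hence
\[
\Big(\int_0^1\|\Psi_{NN}(u_0(a))-\Psi(u_0(a))\|^2_{L^2(0,T;H)}\,da\Big)^{1/2}
\ge\frac{d_0}{\sqrt2}-\frac{d_0}5>\frac{d_0}2 .
\]
This proves (1) for every $\varepsilon_0\le\varepsilon_*(R):=d_0/2$.

For (2), choose a sequence $\varepsilon_j$, $j\ge1$, that decreases strictly to zero and satisfies $\varepsilon_j\le2^{-j/2}\varepsilon_*(2^{-j}R)$. Let $\mathbb P_j$ be the measure from (1) for the radius $2^{-j}R$ and for $N=\mathcal N(\varepsilon_{j+1})$. Put
\[
\mathbb P=\sum_{j\ge1}2^{-j}\mathbb P_j .
\]
Its support consists of the zero datum and a sequence of segments shrinking to it, so it is compact.

Let $\varepsilon_{j+1}\le\varepsilon<\varepsilon_j$. A learning operator with mean-square error at most $\varepsilon^2$ for $\mathbb P$ has mean-square error less than $\varepsilon_*(2^{-j}R)^2$ for $\mathbb P_j$. It therefore has more than $\mathcal N(\varepsilon_{j+1})\ge\mathcal N(\varepsilon)$ neurons. The theorem follows with $\varepsilon_0=\min(\varepsilon_1,\varepsilon_*(R))$. \qed

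\subsection{Convergence for every datum}

We prove Theorem \ref{thm:conv}. This subsection is independent of Section \ref{sec:univ}. We use the following selection theorem of Srivatsa \cite{Sri}, which extends work of Jayne and Rogers \cite{JR}.

\begin{proposition}\label{prop:sel}
Let $Z$ be a metric space, and let $\mathcal G$ assign a nonempty subset of a Banach space to each point of $Z$. Suppose that $\{z:\mathcal G(z)\cap C\ne\emptyset\}$ is closed for every weakly closed set $C$. Then there is a sequence of norm-continuous maps on $Z$ that converges pointwise, in norm, to a selection of $\mathcal G$.
\end{proposition}

Continuous maps on $H$ need not be uniformly approximable on balls by maps of finitely many coordinates. We therefore apply the proposition on a space in which the energy is a separate variable. Let
\[
Z=\{(e,v)\in[0,\infty)\times H:\|v\|_2^2\le e\},
\]
with the metric
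\[
|e-e'|+\sum_k2^{-k}|\langle v-v',w_k\rangle| .
\]
The sets $Z_n=Z\cap\{e\le n\}$ are compact. Put $\iota(v)=(\|v\|_2^2,v)$. The range of $\iota$ is dense, since $\iota\big(v+(e-\|v\|_2^2)^{1/2}w_k\big)\to(e,v)$ as $k\to\infty$. Moreover $\iota(v_j)\to\iota(v)$ if and only if $v_j\to v$ in $H$.

For $z\in Z$, let $\mathcal G(z)$ be the set of weak limits in $Y$ of sequences $u_j\in\mathcal S(v_j)$ with $\iota(v_j)\to z$. By Leray's existence theorem and the energy inequality, $\mathcal G(e,v)$ is nonempty and lies in the ball of radius $\sqrt e$. The weak topology is compact and metrizable on closed balls of $Y$. So a diagonal argument shows that $\mathcal G$ satisfies the hypothesis of Proposition \ref{prop:sel}.

If $v_j\to v$ in $H$, then every weak limit of solutions $u_j\in\mathcal S(v_j)$ belongs to $\mathcal S(v)$. This follows from the Aubin--Lions lemma and lower semicontinuity in the energy inequality. Therefore $\mathcal G(\iota(v))=\mathcal S(v)$.

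Proposition \ref{prop:sel} gives continuous maps $f_n:Z\to Y$ that converge pointwise in norm to a selection $f$ of $\mathcal G$. Projecting $f_n(e,v)$ onto the ball of radius $\sqrt e$, we may assume that $\|f_n(e,v)\|_Y\le\sqrt e$. The map $\Psi=f\circ\iota$ is a Borel solution operator.

Let $P_m$ be the projection of $H$ onto $\operatorname{span}\{w_1,\dots,w_m\}$. Let $P^Y_m$ be the projection of $Y$ onto $\operatorname{span}\{y_1,\dots,y_m\}$. The sets
\[
C_n=\{v\in H:\|v\|_{V_{1/n}}^2\le n\}
\]
are compact in $H$, and they increase to $\bigcup_{s>0}V_s$. On $Z_n$ the map $f_n$ is uniformly continuous and has compact range. So we can choose $m=m_n$ with
\[
\sup_{(e,v)\in Z_n}\|P_m^Yf_n(e,P_mv)-f_n(e,v)\|_Y
+\sup_{v\in C_n}\|P_m^Yf_n(\iota(P_mv))-f_n(\iota(v))\|_Y<\frac1n .
\]

In coordinates, $P_m^Yf_n(e,P_mv)$ is a continuous function of $(e,\mathcal E^m(v))$, and $P_m^Yf_n(\iota(P_mv))$ is a continuous function of $\mathcal E^m(v)$. For $(e,v)\in Z_n$, these variables range over compact subsets of Euclidean spaces. By the universal approximation theorem \cite{LLPS}, there are depth-2 ReLU networks $\Gamma_n$ and $\Gamma_n'$ that approximate the two functions within $1/n$ on those sets.

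The resulting learning operators differ from $f_n\circ\iota$ by at most $2/n$, on $\{\|v\|_2^2\le n\}$ and on $C_n$ respectively. This proves both pointwise statements. On a bounded subset of $H$, the first sequence is uniformly bounded for large $n$. Convergence in $L^2(\mathbb P;Y)$ then follows from dominated convergence. \qed

\end{document}
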